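# Multi-Objective Neural Bandits at the Single-Objective Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-objective neural bandits learn several nonlinear rewards at once and combine them through a random scalarization. The existing guarantee for $m$ objectives is $\widetilde O(m\tilde d\sqrt T)$, where $\tilde d$ is the effective dimension and $T$ is the horizon. Its regret is defined through the expected scalarization of the *realized* reward vector. We show that this criterion need not carry any price for the number of objectives. Our algorithm, MONeural-CS, turns past observations into synthetic rewards for each candidate arm. Under Gaussian noise of unknown covariance, its regret is $\widetilde O(\sqrt{\tilde dT})$ for every Lipschitz scalarization. This bound depends on the operator norms of the reward map and of the covariance, and not otherwise on $m$. The algorithm attains $\widetilde O(\sqrt{\tilde dT}+\sqrt m\,\tilde d)$ for a nonparametric class of smooth noise laws, and $\widetilde O(\sqrt{m\tilde dT})$ for arbitrary i.i.d. sub-Gaussian noise. Lower bounds match these rates up to logarithmic factors, as well as the whole transition to the criterion that scalarizes the mean reward.

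## 1 Introduction

In a multi-objective multi-armed bandit (MOMAB), each pull returns a vector of rewards [Drugan and Nowe, 2013]. A scalarization turns this vector into a utility, and a distribution over scalarizations describes the trade-offs that users care about [Paria *et al.*, 2019]. Cheng et al. [2025] combined this model with neural reward approximation. Their main theorem states a regret of $\widetilde O(m\tilde d\sqrt T)$ for the algorithm MONeural-UCB.

With one objective, the better rate $\widetilde O(\sqrt{\tilde dT})$ is known [Valko *et al.*, 2013; Kassraie and Krause, 2022]. Applying those methods to each objective leaves two difficulties. First, the Euclidean error in estimating $m$ means grows as $\sqrt m$, and a nonlinear scalarization can inherit all of it. Second, the regret of Cheng et al. scalarizes the noisy reward before taking expectations. The best arm then depends on the unknown noise law, so even exact knowledge of the means is not enough.

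One construction resolves both difficulties. We add a rescaled past residual to the predicted mean of an arm. The scale is chosen so that the residual and the estimation error *together* have exactly the covariance of the noise. The estimation error thus becomes part of the noise over which the criterion already averages. We call this *calibrated smearing*. Our contributions are as follows.

- We propose MONeural-CS. Under Gaussian noise, it achieves for every Lipschitz scalarization the rate known for a single objective, without knowing the covariance and even when $m\gg T$.
- For smooth non-Gaussian noise, the explicit dependence on $m$ is confined to an additive term $\widetilde O(\sqrt m\,\tilde d)$. For arbitrary i.i.d. sub-Gaussian noise, the rate improves on that of MONeural-UCB by a factor $\sqrt{m\tilde d}$.
- We prove matching lower bounds. They cover a family of criteria indexed by $\tau\in[0,1]$, which runs from scalarizing the mean ($\tau=0$) to scalarizing the realized reward ($\tau=1$).

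| Paper | Objective | Criterion | Regret |
|---|---|---|---|
| [Zhou *et al.*, 2020] | Single | Mean | $\widetilde O(\tilde d\sqrt T)$ |
| [Valko *et al.*, 2013; Kassraie and Krause, 2022] | Single | Mean | $\widetilde O(\sqrt{\tilde dT})$ |
| [Chowdhury and Gopalan, 2021] | Multiple | $\tau=0$ | $\widetilde O(\sqrt m\,\tilde d\sqrt T)$ |
| [Cheng *et al.*, 2025] | Multiple | Stated for $\tau=1$ | $\widetilde O(m\tilde d\sqrt T)$ |
| **This work**, Gaussian noise | Multiple | $\tau=1$ | $\widetilde O(\sqrt{\tilde dT})$ |
| **This work**, smooth noise | Multiple | $\tau=1$ | $\widetilde O(\sqrt{\tilde dT}+\sqrt m\,\tilde d)$ |
| **This work**, sub-Gaussian noise | Multiple | Every $\tau$ | $\widetilde O(\sqrt{m\tilde dT})$ |

Table 1: **Comparison of regret guarantees.** Norm bounds, noise scales, depth and regularization are treated as constants (see Remark 1). Information gains are written as $\tilde d$.

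## 2 Related Work

### 2.1 Neural Bandits

Zhou et al. [2020] analyzed neural UCB through the neural tangent kernel (NTK) of Jacot et al. [2018]. Square-root dependence on the dimension comes from splitting the data into levels with conditionally independent noise. This device is due to Auer [2002]. It was carried to kernels by Valko et al. [2013] and to networks by Kassraie and Krause [2022], and we use it too. It needs contexts that do not react to the rewards. Adaptive contexts pose a separate problem, even for one linear objective [Jin, 2026].

### 2.2 Multi-Objective Bandits

Chowdhury and Gopalan [2021] bounded the regret of random scalarizations with multi-task kernels. Table 1 gives their rate for unrelated tasks. Wang and Jones [2026] treat outputs in Hilbert spaces. Both works evaluate a function of the mean output. The distinction between scalarized expected returns and expected scalarized returns is standard [Roijers *et al.*, 2013], and Hayes et al. [2021] study the latter for finitely many arms. Mutti et al. [2022] consider intermediate criteria based on finitely many trials.

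Our estimator builds on the smearing estimate of Duan [1983], which averages a nonlinear function over a prediction plus past residuals. Unbiased estimation after transforming a Gaussian response goes back at least to Neyman and Scott [1960]. Our lower bound uses a code, following Nemirovski [2000] and Koltchinskii and Zhilova [2021], whose work exhibits the dimension dependence of functional estimation. The endpoint $\tau=0$ of our results is close to a direct combination of these known tools. Our contribution concerns $\tau>0$, where we know of no earlier bound for this model that avoids a polynomial factor in $m$.

## 3 Problem Setting

**Model:** There are $T\ge2$ rounds and $K\ge2$ arms. The contexts $\mathbf x_{t,a}\in\mathbb R^d$ are unit vectors, fixed before play and revealed round by round. We also list them as $\{\mathbf x_j\}_{j=1}^{TK}$. Repetitions are allowed. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm.

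**Rewards:** Pulling $a_t$, whose context we denote by $\mathbf z_t=\mathbf x_{t,a_t}$, returns
$$\boldsymbol r_t=\boldsymbol h(\mathbf z_t)+\boldsymbol\xi_t .$$
The unknown map $\boldsymbol h$ takes values in $[0,1]^m$. Let $\rho\le\sqrt m$ be an upper bound on $\max_j\|\boldsymbol h(\mathbf x_j)\|$. The $\boldsymbol\xi_t$ are independent copies of a centered vector $\boldsymbol\xi$ of unknown law. Its coordinates are $\sigma_0$-sub-Gaussian and may be dependent.

**Performance Metric:** Before choosing an arm, the learner sees a weight $\boldsymbol\lambda_t\sim p(\boldsymbol\lambda)$, drawn independently of everything else. Our upper bounds hold for every fixed sequence of weights.

**Assumption 1.** *Each scalarization $\mathcal S_{\boldsymbol\lambda}:\mathbb R^m\to\mathbb R$ is known and $1$-Lipschitz.*

A different Lipschitz constant simply multiplies the regret. For $\tau\in[0,1]$, define
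$$F_t(a)=\mathbb E_{\boldsymbol\xi}\,\mathcal S_{\boldsymbol\lambda_t}\big(\boldsymbol h(\mathbf x_{t,a})+\tau\boldsymbol\xi\big),\qquad \mathcal R_T^\tau=\sum_{t=1}^T\Big(\max_aF_t(a)-F_t(a_t)\Big).\tag{1}$$
Each summand is at most $2\rho$. The regret in Eq. (3) of Cheng et al. [2025] corresponds to $\mathbb E\mathcal R_T^1$. Their algorithm scalarizes optimistic estimates of the means, which is a rule aimed at $\tau=0$. We cover both readings. For Gaussian noise, $\tau=b^{-1/2}$ scores the average reward of $b$ pulls.

**Example 1.** Let $\mathcal S(\boldsymbol r)=\min\{r^1,r^2\}$ and $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\mathbf I/4)$. Take two arms with means $(0.5,0.5)$ and $(0.45,1)$. Their values are $0.5$ and $0.45$ at $\tau=0$, but approximately $0.218$ and $0.362$ at $\tau=1$. No algorithm has sublinear regret under both criteria.

**Reward Approximation:** All objectives share one ReLU network of depth $L\ge2$ and width $M$,
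$$f(\mathbf x;\boldsymbol\theta)=\sqrt M\,\mathbf W_L\,\mathrm{ReLU}\big(\mathbf W_{L-1}\cdots\mathrm{ReLU}(\mathbf W_1\mathbf x)\big).$$
The entries of the initial parameter $\boldsymbol\theta_0$ are independent $\mathcal N(0,2/M)$. We fit the linearized network, whose features are $\boldsymbol\phi(\mathbf x)=\nabla_{\boldsymbol\theta}f(\mathbf x;\boldsymbol\theta_0)/\sqrt M$.

## 4 Multi-objective Neural Calibrated Smearing (MONeural-CS)

### 4.1 Learning Algorithm

The algorithm has $Q=\lceil\log_4T\rceil$ levels, with precisions $\epsilon_s=2^{-s}$. Level $s$ keeps two disjoint sets of rounds: a regression set $\Psi_s$ and a residual set $\Phi_s$. From the current regression set, define
$$\mathbf U_s=\kappa\mathbf I+\sum_{j\in\Psi_s}\boldsymbol\phi(\mathbf z_j)\boldsymbol\phi(\mathbf z_j)^\top,\qquad \omega_s(\mathbf x)=\|\boldsymbol\phi(\mathbf x)\|_{\mathbf U_s^{-1}},$$
$$w_j(\mathbf x)=\boldsymbol\phi(\mathbf z_j)^\top\mathbf U_s^{-1}\boldsymbol\phi(\mathbf x),\qquad \hat{\boldsymbol h}_s(\mathbf x)=\sum_{j\in\Psi_s}w_j(\mathbf x)\,\boldsymbol r_j .$$
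The weights satisfy $\|\mathbf w(\mathbf x)\|\le\omega_s(\mathbf x)$, by Eq. (7) below.

An arm with context $\mathbf x=\mathbf x_{t,a}$ is evaluated at level $s$ only when $\omega_s(\mathbf x)\le\epsilon_s$ and $|\Phi_s|=4^s$. Its estimate is
$$\hat F_{t,s}(a)=\frac1{|\Phi_s|}\sum_{k\in\Phi_s}\mathcal S_{\boldsymbol\lambda_t}(\mathbf Y_k),\qquad \mathbf Y_k=\hat{\boldsymbol h}_s(\mathbf x)+\alpha_k\big(\boldsymbol r_k-\hat{\boldsymbol h}_s(\mathbf z_k)\big).\tag{2}$$
If $\epsilon_s\ge\tau$, we set $\alpha_k=0$. Otherwise $\alpha_k$ is the root in $(0,\tau]$ of the calibration equation
$$\alpha^2+\|\mathbf w(\mathbf x)-\alpha\,\mathbf w(\mathbf z_k)\|^2=\tau^2 .\tag{3}$$
The left side is a convex quadratic. It is below $\tau^2$ at $0$ and at least $\tau^2$ at $\tau$, so the root exists and is unique. Eq. (3) makes the coefficients of the noise in $\mathbf Y_k$ have norm exactly $\tau$. Solving it requires no information about the noise law.

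**Algorithm 1** MONeural-CS

```
Input: p(λ), T, τ, regularization κ, width M, radii γ_1, ..., γ_Q
Initialization: draw θ_0; set Ψ_s = Φ_s = ∅ for all s
for t = 1, ..., T do
    Sample λ_t, observe the contexts, and set A_1 = [K]
    for s = 1, ..., Q do
        if some a in A_s has ω_s(x_{t,a}) > ε_s then
            Pull the first such arm, add t to Ψ_s, and end the round
        else if |Φ_s| < 4^s then
            Pull the first arm of A_s, add t to Φ_s, and end the round
        else
            Compute the estimate (2) for every arm of A_s
            A_{s+1} = arms of A_s within 2γ_s of the largest estimate
    end for
    Pull the first arm of A_{Q+1}  (the round ends at level Q+1)
end for
```

### 4.2 Theoretical Analysis

**Definition 1** ([Jacot *et al.*, 2018]). *Let $\boldsymbol\Sigma^{(1)}_{ij}=\widetilde{\mathbf H}^{(1)}_{ij}=\langle\mathbf x_i,\mathbf x_j\rangle$. For jointly Gaussian standard variables $y,z$ with correlation $\boldsymbol\Sigma^{(l)}_{ij}$, put*
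$$\boldsymbol\Sigma^{(l+1)}_{ij}=2\,\mathbb E[y_+z_+],\qquad \widetilde{\mathbf H}^{(l+1)}_{ij}=2\,\mathbb P(y>0,z>0)\,\widetilde{\mathbf H}^{(l)}_{ij}+\boldsymbol\Sigma^{(l+1)}_{ij}.$$
*The NTK matrix is $\mathbf H=(\widetilde{\mathbf H}^{(L)}+\boldsymbol\Sigma^{(L)})/2$. Its diagonal entries equal $(L+1)/2$.*

**Definition 2.** *The effective dimension is $\tilde d=\log\det(\mathbf I+\mathbf H/\kappa)/\log(1+TK/\kappa)$. We also write $\Gamma=1+\log\det(\mathbf I+\mathbf H/\kappa)$.*

The notation $\widetilde O$ hides logarithms of $T,K,L,1/\kappa$ and $1/\delta$. Thus $\Gamma=\widetilde O(\tilde d)$.

**Assumption 2.** *A number $B$ is known such that $\|\sum_jc_j\boldsymbol h(\mathbf x_j)\|^2\le B^2\,\mathbf c^\top\mathbf H\mathbf c$ for all $\mathbf c\in\mathbb R^{TK}$.*

Equivalently, every linear combination of the objectives with a unit coefficient vector has NTK norm at most $B$. We do not need $\mathbf H$ to be invertible. When it is, Cheng et al. use the parameter $S=\max_i(2\mathbf h^{i\top}\mathbf H^{-1}\mathbf h^i)^{1/2}$, where $\mathbf h^i$ lists the values of objective $i$. The smallest valid $B$ lies between $S/\sqrt2$ and $S\sqrt{m/2}$. It equals $S/\sqrt2$ for objectives that are orthogonal in the NTK inner product.

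**Definition 3.** *Let $\boldsymbol\xi'_1,\boldsymbol\xi'_2,\dots$ be further independent copies of $\boldsymbol\xi$. The noise has parameters $(\nu,\sigma,\chi)$, with $\chi=\infty$ allowed, if the following hold for every $1$-Lipschitz $\psi:\mathbb R^m\to\mathbb R$, every $y\in\mathbb R$ and every finite real vector $\mathbf u\neq\mathbf 0$:*

- **(N1)** $\mathbb E\exp\big(y(\psi(\boldsymbol\xi)-\mathbb E\psi(\boldsymbol\xi))\big)\le\exp(\nu^2y^2/2)$;
- **(N2)** $\mathbb E\|\sum_ju_j\boldsymbol\xi'_j\|\le\sigma\|\mathbf u\|$;
- **(N3)** $\big|\mathbb E\psi\big(\sqrt{1-\|\mathbf u\|^2}\,\boldsymbol\xi+\sum_ju_j\boldsymbol\xi'_j\big)-\mathbb E\psi(\boldsymbol\xi)\big|\le\chi\sigma\|\mathbf u\|^2$ *when* $\|\mathbf u\|\le1$.

The learner needs only these three numbers. The next lemma supplies them.

**Lemma 1.**

*(a) Gaussian noise. If $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\mathbf V)$ with $\|\mathbf V\|\le\nu^2$, then $(\nu,\nu\sqrt m,0)$ is valid.*

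*(b) Smooth noise. Suppose that $\boldsymbol\xi$ has a positive $C^1$ density $q$ with Fisher information $\mathbb E[\nabla\log q\,(\nabla\log q)^\top]\preceq J\mathbf I$. Suppose also that it satisfies the log-Sobolev inequality $\mathrm{Ent}(g^2)\le2\nu^2\,\mathbb E\|\nabla g\|^2$. Then $(\nu,\nu\sqrt m,1+\nu\sqrt J/2)$ is valid.*

*(c) Sub-Gaussian noise. The triple $(C\sigma_0\sqrt m,\sigma_0\sqrt m,\infty)$ is always valid, for an absolute constant $C$.*

For independent coordinates, $\nu$ and $J$ in (b) are the largest of the one-dimensional constants, so they do not grow with $m$. We now state the main theorem. All proofs are in the Appendix.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and fix $\kappa>0$, $\delta\in(0,1)$ and $\tau\in[0,1]$. Run MONeural-CS with*
$$M\ge\mathrm{poly}\big(T,K,L,1/\kappa,\log(1/\delta)\big),\qquad\gamma_s=\beta\epsilon_s+D_s,$$
$$\beta=3B\sqrt\kappa+\nu\sqrt{10\log(4TKQ/\delta)},\qquad D_s=\begin{cases}3\sigma\epsilon_s,&\epsilon_s\ge\tau,\\ \min\{3\sigma\epsilon_s,\;4\chi\sigma\epsilon_s^2/\tau\},&\epsilon_s<\tau.\end{cases}$$
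*Then, with probability at least $1-\delta$,*
$$\mathcal R_T^\tau\le C\left[\beta\sqrt{\Gamma T}+\rho\Gamma+\min\left\{\sigma\sqrt{\Gamma T},\ \frac\Gamma\tau\Big(\min\Big\{\sigma,\frac\rho\tau\Big\}+Q\chi\sigma\Big)\right\}\right].\tag{4}$$
*Here $C$ is an absolute constant, and the second entry of the outer minimum is $\infty$ when $\tau=0$.*

Taking $\delta=1/T$ gives the same bound in expectation.

**Corollary 1.** *Let $\tau=1$ and $\kappa\ge L$. In the three cases of Lemma 1, respectively,*
$$\begin{aligned}
\text{(a)}\quad&\mathcal R_T^1=\widetilde O\big((\nu+B\sqrt\kappa)\sqrt{\tilde dT}\big),\\
\text{(b)}\quad&\mathcal R_T^1=\widetilde O\big((\nu+B\sqrt\kappa)\sqrt{\tilde dT}+\nu(1+\nu\sqrt J)\sqrt m\,\tilde d\big),\\
\text{(c)}\quad&\mathcal R_T^1=\widetilde O\big((\sigma_0\sqrt m+B\sqrt\kappa)\sqrt{\tilde dT}\big).
\end{aligned}$$
*Bound (c) also holds for every other $\tau$. For $\kappa<L$, add $\widetilde O(\rho\tilde d)$ to each bound.*

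**Remark 1.** *If only the per-objective bound $S$ is available, then $B\le S\sqrt{m/2}$ and (c) gives $\widetilde O(\sqrt{m\tilde dT})$. In the Gaussian case one may instead choose $\kappa=\nu^2/B^2$, which gives $\widetilde O(\nu\sqrt{\tilde dT}+\rho\tilde d)$. The norm $B$ then acts through the regularization. Its effect is logarithmic when $\mathbf H$ has bounded rank, but can be polynomial when the spectrum decays slowly. This dependence is already present for linear scalarizations: $m$ equal objectives under $\langle\mathbf 1,\boldsymbol r\rangle/\sqrt m$ form a single-objective problem of norm $B$.*

**Remark 2.** *The proof of Theorem 1 works for any norm on $\mathbb R^m$, provided that $\rho$, both assumptions and Definition 3 refer to that norm. Coefficient vectors keep the Euclidean norm. Linear and Chebyshev scalarizations with weights in the simplex are $1$-Lipschitz for $\ell_\infty$. For that norm one may take $B=S$, $\rho=1$ and $\nu,\sigma=O(\sigma_0\sqrt{\log 2m})$. For these scalarizations the dependence on $m$ is therefore logarithmic under any sub-Gaussian noise.*

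## 5 Minimax Lower Bounds

### 5.1 Hard Instances

Fix $1\le n\le T$, $\sigma_0\in(0,1]$ and $\rho\in(0,\sqrt m]$. Let $K=2$ and $d\ge2n$. Split $2n$ orthonormal contexts into $n$ pairs, and present the pairs cyclically. Each context may have any mean in $[0,1]^m$ of norm at most $\rho$. One known scalarization $\mathcal S$ is used in all rounds. Define
$$\mathfrak M^\tau=\sup_{\mathcal S\ 1\text{-Lipschitz}}\ \inf_{\text{algorithms}}\ \sup_{\boldsymbol h}\ \mathbb E\mathcal R_T^\tau,\qquad T_\tau=\min\{T,\,n/\tau^2\},$$
with $T_0=T$. On these instances $\Gamma=\widetilde O(n)$.

### 5.2 Theoretical Analysis

**Theorem 2.** *There is an absolute $c>0$ such that, for noise $\mathcal N(\mathbf 0,\sigma_0^2\mathbf I)$ and all $m\ge1$, $\tau\in[0,1]$,*
$$\mathfrak M^\tau\ge c\Big[\min\{\rho T,\sigma_0\sqrt{nT}\}+\rho n+\min\{\rho T_\tau,\sigma_0\sqrt{mnT_\tau}\}\Big].\tag{5}$$
*If all objectives instead share one $\mathcal N(0,\sigma_0^2)$ noise variable, then*
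$$\mathfrak M^\tau\ge c\big[\min\{\rho T,\sigma_0\sqrt{mnT}\}+\rho n\big].$$
*Both lower bounds hold with monotone concave scalarizations. MONeural-CS attains both up to logarithmic factors.*

**Remark 3.** *Take $\sigma_0=1$ and $\rho=\sqrt m$, so that the means are unrestricted in $[0,1]^m$. The minimax regret under independent Gaussian noise is then*
$$\widetilde\Theta\Big(\sqrt{nT}+\sqrt m\,\min\{\sqrt{nT},\,n/\tau\}\Big).$$
*The cost of having many objectives thus stops growing after about $n/\tau^2$ rounds. At $\tau=1$ this matches both terms of the rate for smooth noise. Taking $\rho=1$ matches the Gaussian rate, and shared noise matches the sub-Gaussian rate.*

A bound on the noise in every direction cannot replace the hypotheses of Lemma 1(a) and (b).

**Proposition 1.** *For every even $m$, there is a two-armed problem with known means and two possible noise laws on which every algorithm has worst-case regret $\mathbb E\mathcal R_T^1\ge c\sqrt{mT}$. Under both laws, every unit projection of $\boldsymbol\xi$ is $\frac12$-sub-Gaussian.*

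## 6 Conclusions

When utility is derived from realized rewards, a learner need not estimate all $m$ means accurately. It is enough to simulate rewards with nearly the right distribution. Calibrated smearing does this, and it reduces the rate $\widetilde O(m\tilde d\sqrt T)$ to $\widetilde O(\sqrt{\tilde dT})$ under Gaussian noise and to $\widetilde O(\sqrt{m\tilde dT})$ under sub-Gaussian noise.

**Limitation and future work.** We assume noise that is i.i.d. across rounds, whereas Cheng et al. assume sub-Gaussian noise with zero conditional mean. Some stability over time is needed at $\tau=1$, because the best arm depends on the noise law. At $\tau=0$, however, our assumption is a real restriction. We fit the linearized network rather than training by gradient descent, the required width is a large polynomial, and we report no experiments. The lower bounds are worst-case over context sequences. We do not know whether the term $\sqrt m\,\tilde d$ is necessary for smooth non-Gaussian noise when $B$ stays bounded.

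## References

[Arora *et al.*, 2019] S. Arora, S. Du, W. Hu, Z. Li, R. Salakhutdinov, and R. Wang. On exact computation with an infinitely wide neural net. *NeurIPS*, 2019.

[Auer, 2002] P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 3, 2002.

[Bakry *et al.*, 2014] D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[Cheng *et al.*, 2025] J. Cheng, B. Xue, C. Lu, Z. Cui, and Q. Zhang. Multi-objective neural bandits with random scalarization. *IJCAI*, 2025.

[Chowdhury and Gopalan, 2021] S. R. Chowdhury and A. Gopalan. No-regret algorithms for multi-task Bayesian optimization. *AISTATS*, 2021.

[Courtade *et al.*, 2019] T. Courtade, M. Fathi, and A. Pananjady. Existence of Stein kernels under a spectral gap, and discrepancy bounds. *Ann. Inst. H. Poincaré Probab. Statist.*, 55, 2019.

[Djellout *et al.*, 2004] H. Djellout, A. Guillin, and L. Wu. Transportation cost-information inequalities and applications to random dynamical systems and diffusions. *Ann. Probab.*, 32, 2004.

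[Drugan and Nowe, 2013] M. Drugan and A. Nowe. Designing multi-objective multi-armed bandits algorithms: A study. *IJCNN*, 2013.

[Duan, 1983] N. Duan. Smearing estimate: A nonparametric retransformation method. *JASA*, 78, 1983.

[Hayes *et al.*, 2021] C. Hayes, T. Verstraeten, D. Roijers, E. Howley, and P. Mannion. Expected scalarised returns dominance: A new solution concept for multi-objective decision making. arXiv:2106.01048, 2021.

[Jacot *et al.*, 2018] A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.

[Jin, 2026] T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.

[Kassraie and Krause, 2022] P. Kassraie and A. Krause. Neural contextual bandits without regret. *AISTATS*, 2022.

[Koltchinskii and Zhilova, 2021] V. Koltchinskii and M. Zhilova. Efficient estimation of smooth functionals in Gaussian shift models. *Ann. Inst. H. Poincaré Probab. Statist.*, 57, 2021.

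[Mutti *et al.*, 2022] M. Mutti, R. De Santi, P. De Bartolomeis, and M. Restelli. Challenging common assumptions in convex reinforcement learning. *NeurIPS*, 2022.

[Nemirovski, 2000] A. Nemirovski. Topics in non-parametric statistics. *Lecture Notes in Mathematics* 1738, Springer, 2000.

[Neyman and Scott, 1960] J. Neyman and E. Scott. Correction for bias introduced by a transformation of variables. *Ann. Math. Statist.*, 31, 1960.

[Paria *et al.*, 2019] B. Paria, K. Kandasamy, and B. Póczos. A flexible framework for multi-objective Bayesian optimization using random scalarizations. *UAI*, 2019.

[Roijers *et al.*, 2013] D. Roijers, P. Vamplew, S. Whiteson, and R. Dazeley. A survey of multi-objective sequential decision-making. *JAIR*, 48, 2013.

[Valko *et al.*, 2013] M. Valko, N. Korda, R. Munos, I. Flaounas, and N. Cristianini. Finite-time analysis of kernelised contextual bandits. *UAI*, 2013.

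[Wang and Jones, 2026] W. Wang and C. N. Jones. Bayesian optimization with structured measurements: A vector-valued RKHS framework. arXiv:2605.09775, 2026.

[Zhou *et al.*, 2020] D. Zhou, L. Li, and Q. Gu. Neural contextual bandits with UCB-based exploration. *ICML*, 2020.

## Appendix A: Proof of Lemma 1

Independence and centering give $\mathbb E\|\sum_ju_j\boldsymbol\xi'_j\|^2=\|\mathbf u\|^2\,\mathbb E\|\boldsymbol\xi\|^2$. Hence (N2) holds whenever $\sigma^2\ge\mathbb E\|\boldsymbol\xi\|^2$.

**(a)** Property (N1) is Gaussian concentration for Lipschitz functions, and $\mathbb E\|\boldsymbol\xi\|^2=\operatorname{tr}\mathbf V\le m\nu^2$. The two random vectors in (N3) have the same law.

**(b)** The log-Sobolev inequality implies (N1), by Herbst's argument. It also implies the Poincaré inequality $\operatorname{Var}g\le\nu^2\mathbb E\|\nabla g\|^2$, which passes to product measures with the same constant [Bakry *et al.*, 2014, Chapters 4 and 5]. In particular, $\mathbb E\|\boldsymbol\xi\|^2\le m\nu^2=\sigma^2$.

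To prove (N3), we may assume by mollification that $\psi$ is smooth with bounded derivatives. Put $\bar\psi(\mathbf y)=\mathbb E\psi(\mathbf y+\boldsymbol\xi)$. Since $q$ and $\nabla q$ are integrable, integration by parts gives
$$\nabla^2\bar\psi(\mathbf y)=-\mathbb E\big[\nabla\psi(\mathbf y+\boldsymbol\xi)\,\nabla\log q(\boldsymbol\xi)^\top\big].$$
For every matrix $\mathbf A$, it follows that
$$|\langle\mathbf A,\nabla^2\bar\psi(\mathbf y)\rangle|\le\mathbb E\|\mathbf A\nabla\log q(\boldsymbol\xi)\|\le\sqrt J\,\|\mathbf A\|_F .$$
Thus $\|\nabla^2\bar\psi\|_F\le\sqrt J$ everywhere.

Let $\boldsymbol\zeta=\sum_ju_j\boldsymbol\xi'_j$. It is centered, and it satisfies the Poincaré inequality with constant $\nu^2\|\mathbf u\|^2$. We combine this with Cauchy–Schwarz, as Courtade et al. [2019] do. For $y\in[0,1]$,
$$\begin{aligned}
\Big|\frac{d}{dy}\mathbb E\bar\psi(y\boldsymbol\zeta)\Big|&=\big|\mathbb E\langle\boldsymbol\zeta,\nabla\bar\psi(y\boldsymbol\zeta)-\mathbb E\nabla\bar\psi(y\boldsymbol\zeta)\rangle\big|\\
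&\le\sigma\|\mathbf u\|\Big(\sum_i\operatorname{Var}\big[(\partial_i\bar\psi)(y\boldsymbol\zeta)\big]\Big)^{1/2}\le y\,\sigma\nu\sqrt J\,\|\mathbf u\|^2 .
\end{aligned}$$
Integrating gives $|\mathbb E\psi(\boldsymbol\xi+\boldsymbol\zeta)-\mathbb E\psi(\boldsymbol\xi)|\le\frac12\sigma\nu\sqrt J\|\mathbf u\|^2$. Replacing $\boldsymbol\xi$ by $\sqrt{1-\|\mathbf u\|^2}\,\boldsymbol\xi$ in the first expectation changes it by at most $\sigma(1-\sqrt{1-\|\mathbf u\|^2})\le\sigma\|\mathbf u\|^2$.

**(c)** Each coordinate satisfies $\mathbb E(\xi^i)^2\le\sigma_0^2$ and $\mathbb E\exp((\xi^i)^2/(4\sigma_0^2))\le\sqrt2$. By Jensen's inequality, $\mathbb E\exp(\|\boldsymbol\xi\|^2/(4m\sigma_0^2))\le\sqrt2$. Since $|\psi(\boldsymbol\xi)-\psi(\mathbf 0)|\le\|\boldsymbol\xi\|$, the variable $\psi(\boldsymbol\xi)-\psi(\mathbf 0)$ has sub-Gaussian Orlicz norm at most $2\sigma_0\sqrt m$. Centering it gives (N1). Property (N3) is vacuous. ∎

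## Appendix B: Proofs of Theorem 1 and Corollary 1

### B.1 The Network Features

Let $\mathbf G$ be the Gram matrix of $\{\boldsymbol\phi(\mathbf x_j)\}_{j=1}^{TK}$, and put $\eta=\kappa/(TK)$.

**Lemma 2.** *With probability at least $1-\delta/2$ over $\boldsymbol\theta_0$,*
$$\mathbf H\preceq\mathbf G+\eta\mathbf I\qquad\text{and}\qquad\log\det(\mathbf I+\mathbf G/\kappa)\le2\Gamma.\tag{6}$$

*Proof.* The vector $\boldsymbol\phi$ is exactly the gradient of the network of Arora et al. [2019] with $L-1$ hidden layers and standard Gaussian weights $\sqrt{M/2}\,\mathbf W_l$. Their Theorem 3.1 states that if $M\ge C_0L^6\varepsilon^{-4}\log(L/\delta')$, then any fixed pair $i,j$ satisfies $|\mathbf G_{ij}-\widetilde{\mathbf H}^{(L)}_{ij}|\le L\varepsilon$ with probability at least $1-\delta'$.

Take $\varepsilon=\min\{1,\kappa\}/(L(TK)^2)$ and $\delta'=\delta/(2(TK)^2)$. This specifies the width in Theorem 1. A union bound gives $\|\mathbf G-\widetilde{\mathbf H}^{(L)}\|\le\eta$.

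The Schur product theorem gives $\mathbf 0\preceq\boldsymbol\Sigma^{(L)}\preceq\widetilde{\mathbf H}^{(L)}$, so $\mathbf H\preceq\widetilde{\mathbf H}^{(L)}\preceq2\mathbf H$. The first claim follows. We also obtain $\mathbf G\preceq2\mathbf H+\eta\mathbf I$, and hence
$$\log\det(\mathbf I+\mathbf G/\kappa)\le TK\log\big(1+\tfrac1{TK}\big)+\log\det(\mathbf I+2\mathbf H/\kappa)\le2\Gamma.\qquad∎$$

From now on, fix the weights $\boldsymbol\lambda_1,\dots,\boldsymbol\lambda_T$ and an initialization satisfying (6).

### B.2 Accuracy of Calibrated Smearing

**Lemma 3.** *With probability at least $1-\delta/2$, every estimate computed by the algorithm satisfies $|\hat F_{t,s}(a)-F_t(a)|\le\gamma_s$.*

*Proof.* **Step 1: independence.** Draw a table of independent copies $\boldsymbol\xi_{t,s}$ of $\boldsymbol\xi$, with rows $t\le T$ and columns $s\le Q+1$. Give round $t$ the noise $\boldsymbol\xi_{t,s}$ if it ends at level $s$. That level is determined by earlier rows, so the law of the process is unchanged.

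Whether a round reaches level $s$, and with which set $A_s$, depends only on the contexts and the data stored at lower levels. Whether it then ends at level $s$, which arm it pulls there, and which set receives it do not depend on the rewards stored at level $s$. By induction on $s$ and $t$, all these choices are functions of columns $1,\dots,s-1$.

Fix $(t,s,a)$ and condition on those columns. This determines whether $\hat F_{t,s}(a)$ is computed; suppose that it is. The sets $\Psi_s,\Phi_s$, their contexts, the weights $\mathbf w$ and the numbers $\alpha_k$ are now deterministic. The noise vectors of the rounds in $\Psi_s\cup\Phi_s$ remain independent copies of $\boldsymbol\xi$. Write $\mathbf x=\mathbf x_{t,a}$, $\epsilon=\epsilon_s$, $N=|\Phi_s|=\epsilon^{-2}$ and $\mathcal S=\mathcal S_{\boldsymbol\lambda_t}$.

**Step 2: regression bias.** For any context $\mathbf x'$, put
$$\mathbf e(\mathbf x')=\boldsymbol\phi(\mathbf x')-\sum_{j\in\Psi_s}w_j(\mathbf x')\boldsymbol\phi(\mathbf z_j)=\kappa\mathbf U_s^{-1}\boldsymbol\phi(\mathbf x').$$
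Expanding the middle factor of $\mathbf U_s^{-1}\mathbf U_s\mathbf U_s^{-1}$ gives
$$\omega_s(\mathbf x')^2=\|\mathbf w(\mathbf x')\|^2+\|\mathbf e(\mathbf x')\|^2/\kappa.\tag{7}$$
We have $\omega_s(\mathbf x)\le\epsilon$. We also have $\omega_s(\mathbf z_k)\le\epsilon$ for $k\in\Phi_s$, because this held when $k$ was stored and $\mathbf U_s$ only increases. Therefore $\mathbf u_k=\mathbf w(\mathbf x)-\alpha_k\mathbf w(\mathbf z_k)$ has norm at most $2\epsilon$. By (2),
$$\mathbf Y_k=\boldsymbol h(\mathbf x)+\mathbf b_k+\boldsymbol\zeta_k,\qquad\boldsymbol\zeta_k=\alpha_k\boldsymbol\xi_k+\sum_{j\in\Psi_s}u_{kj}\boldsymbol\xi_j,$$
where
$$\mathbf b_k=\alpha_k\boldsymbol h(\mathbf z_k)+\sum_{j\in\Psi_s}u_{kj}\boldsymbol h(\mathbf z_j)-\boldsymbol h(\mathbf x).$$

Let $\mathbf c\in\mathbb R^{TK}$ be the coefficient vector of this last combination. Its nonzero entries belong to different rounds, so $\|\mathbf c\|^2=1+\alpha_k^2+\|\mathbf u_k\|^2\le2$. The same combination of the features equals $\alpha_k\mathbf e(\mathbf z_k)-\mathbf e(\mathbf x)$, so (7) gives $\mathbf c^\top\mathbf G\mathbf c\le4\kappa\epsilon^2$. Moreover $\eta\le2\kappa\epsilon^2$, since $K\ge2$ and $\epsilon^2\ge1/(4T)$. Assumption 2 and (6) now yield
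$$\|\mathbf b_k\|\le B\sqrt{4\kappa\epsilon^2+2\eta}\le3B\sqrt\kappa\,\epsilon.\tag{8}$$

**Step 3: distributional bias.** Let $E_k=|\mathbb E\mathcal S(\boldsymbol h(\mathbf x)+\boldsymbol\zeta_k)-F_t(a)|$. We show that $E_k\le D_s$. Comparing $\boldsymbol\zeta_k$ with $\tau\boldsymbol\xi_k$ and using (N2),
$$E_k\le\sigma\sqrt{(\tau-\alpha_k)^2+\|\mathbf u_k\|^2}.$$
If $\epsilon\ge\tau$, this is at most $\sqrt5\,\sigma\epsilon$. If $\epsilon<\tau$, Eq. (3) gives $(\tau-\alpha_k)^2\le\tau^2-\alpha_k^2=\|\mathbf u_k\|^2$, so it is at most $\sqrt8\,\sigma\epsilon$. In both cases $E_k\le3\sigma\epsilon$.

When $\epsilon<\tau$, Eq. (3) also says that $\alpha_k/\tau=\sqrt{1-\|\mathbf u_k/\tau\|^2}$. If $\mathbf u_k=\mathbf 0$, then $E_k=0$. Otherwise apply (N3) to $\mathbf u_k/\tau$ and the $1$-Lipschitz function $\mathbf y\mapsto\mathcal S(\boldsymbol h(\mathbf x)+\tau\mathbf y)/\tau$. This gives
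$$E_k\le\chi\sigma\|\mathbf u_k\|^2/\tau\le4\chi\sigma\epsilon^2/\tau .$$
Combining these bounds with (8) and averaging over $k$,
$$|\mathbb E\hat F_{t,s}(a)-F_t(a)|\le3B\sqrt\kappa\,\epsilon+D_s.\tag{9}$$

**Step 4: fluctuations.** For $k\in\Phi_s$, the estimate is $\ell_k$-Lipschitz in $\boldsymbol\xi_k$, with $\ell_k=\alpha_k/N$. For $j\in\Psi_s$, it is $\ell_j$-Lipschitz in $\boldsymbol\xi_j$, with $\ell_j=N^{-1}\sum_k|u_{kj}|$. By the triangle inequality,
$$\sum_{k\in\Phi_s}\ell_k^2+\sum_{j\in\Psi_s}\ell_j^2\le\frac1N+\Big(\frac1N\sum_k\|\mathbf u_k\|\Big)^2\le5\epsilon^2 .$$

We now use the usual martingale argument [Djellout *et al.*, 2004]. Reveal the noise vectors one at a time. Given the earlier ones, the increment of the Doob martingale at index $i$ is a centered $\ell_i$-Lipschitz function of $\boldsymbol\xi_i$. By (N1), it is $\nu\ell_i$-sub-Gaussian. Hence
$$\mathbb P\big(|\hat F_{t,s}(a)-\mathbb E\hat F_{t,s}(a)|>y\big)\le2\exp\big(-y^2/(10\nu^2\epsilon^2)\big).$$
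For $y=\nu\epsilon\sqrt{10\log(4TKQ/\delta)}$, the right side is $\delta/(2TKQ)$. Combine this with (9), remove the conditioning, and take a union bound over $(t,s,a)$. ∎

### B.3 Summing the Regret

*Proof of Theorem 1.* Work on the events of Lemmas 2 and 3. A maximizer of $F_t$ is never eliminated, since its estimate is within $2\gamma_s$ of the largest estimate. Every arm of $A_{s+1}$ therefore has gap at most $4\gamma_s$.

Let $n_s$ be the number of rounds that end at level $s$. Each addition to $\Psi_s$ multiplies $\det\mathbf U_s$ by at least $1+\epsilon_s^2$. Also $\det(\mathbf U_s/\kappa)\le\det(\mathbf I+\mathbf G/\kappa)$, because $\mathbf U_s$ uses a subset of the $TK$ features. So $|\Psi_s|\log(1+\epsilon_s^2)\le2\Gamma$.

Since $\log(1+\epsilon_s^2)\ge\frac45\epsilon_s^2$ and $|\Phi_s|\le4^s$, we obtain $n_s\le4\Gamma\cdot4^s$. This also holds for $s=Q+1$, because $T\le4^Q$. Thus
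$$n_1\le16\Gamma,\qquad n_{s+1}\le\min\{T,\,16\Gamma/\epsilon_s^2\}\quad(1\le s\le Q).$$
Splitting at $\epsilon_s=4\sqrt{\Gamma/T}$ and summing two geometric series gives $\sum_sn_{s+1}\epsilon_s\le16\sqrt{\Gamma T}$. Consequently,
$$\mathcal R_T^\tau\le2\rho n_1+\sum_{s=1}^Qn_{s+1}\min\{2\rho,4\gamma_s\}\le32\rho\Gamma+64\beta\sqrt{\Gamma T}+Z,$$
where $Z=\sum_sn_{s+1}\min\{2\rho,4D_s\}$.

We bound $Z$ in two ways. First, $D_s\le3\sigma\epsilon_s$ gives $Z\le192\sigma\sqrt{\Gamma T}$. Second, let $\tau>0$. The levels with $\epsilon_s\ge\tau$ contribute at most
$$\sum_{s:\,\epsilon_s\ge\tau}\frac{16\Gamma}{\epsilon_s^2}\min\{2\rho,12\sigma\epsilon_s\}\le\Gamma\min\Big\{\frac{43\rho}{\tau^2},\frac{384\sigma}\tau\Big\}.$$
Each of the remaining levels, of which there are at most $Q$, contributes at most $256\chi\sigma\Gamma/\tau$. This proves (4). ∎

*Proof of Corollary 1.* Insert Lemma 1 into (4). Use the second entry of the outer minimum for (a) and (b), and the first entry for (c). This gives the stated bounds plus $O(\rho\Gamma)$.

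Since $\mathcal R_T^\tau\le2\rho T$, this extra term can be replaced by $O(\rho\min\{\Gamma,T\})$, which is $O(\rho\sqrt{\Gamma T})$. Assumption 2 allows us to take $\rho\le B\sqrt L$. For $\kappa\ge L$, the term is therefore absorbed by $B\sqrt{\kappa\Gamma T}$. ∎

## Appendix C: Proofs of Theorem 2 and Proposition 1

Here $\gtrsim$ and $\asymp$ hide absolute constants, and $F(\boldsymbol\mu)=\mathbb E\mathcal S(\boldsymbol\mu+\tau\boldsymbol\xi)$.

**Lemma 4.** *Let $\pi_+,\pi_-$ be finitely supported laws on admissible means, such that $F(\boldsymbol\mu_+)-F(\boldsymbol\mu_-)\ge g$ for all $\boldsymbol\mu_\pm$ in their supports. Let $1\le N\le T/n$ be an integer. Let $P_\pm$ be the law of $N-1$ rewards from an arm whose mean is drawn once from $\pi_\pm$. If $\mathrm{TV}(P_+,P_-)\le1/4$, then $\mathfrak M^\tau\ge gnN/4$.*

*Proof.* Independently for each pair, choose the good arm by a fair coin. Draw its mean from $\pi_+$, and draw the other mean independently from $\pi_-$. Generate a list of rewards for every context in advance.

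During the first $N$ visits to a pair, each decision is a function of the first $N-1$ entries of its two lists and of variables independent of that pair. Depending on the coin, these entries have law $P_+\otimes P_-$ or $P_-\otimes P_+$. The two laws are at total variation distance at most $1/2$. Each of these $nN$ decisions is therefore wrong with probability at least $1/4$, and a wrong decision costs at least $g$. ∎

*Proof of Theorem 2.* It suffices to prove each term of the lower bounds separately.

**First term.** Take $\mathcal S(\boldsymbol r)=\langle\mathbf 1,\boldsymbol r\rangle/\sqrt m$. Let $\pi_-$ and $\pi_+$ be the point masses at $\mathbf 0$ and $g\mathbf 1/\sqrt m$. Choose $N=\lfloor T/n\rfloor$ and $g=\min\{\rho,\sigma_0/(2\sqrt N)\}$. Pinsker's inequality gives $\mathrm{TV}(P_+,P_-)\le g\sqrt N/(2\sigma_0)\le1/4$. Hence $\mathfrak M^\tau\gtrsim\min\{\rho T,\sigma_0\sqrt{nT}\}$.

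With shared noise, each reward in this construction is equivalent to a scalar observation with mean $0$ or $g$ and variance $m\sigma_0^2$. The same argument gives $\min\{\rho T,\sigma_0\sqrt{mnT}\}$.

**Second term.** Use the same construction with $N=1$ and $g=\rho$. This gives $\rho n/4$ for either noise law.

**Third term.** If $\tau>10^{-2}$, this term is at most $10^4\rho n$ and is already covered. Otherwise put
$$N=\big\lfloor\min\{T/n,\,10^{-4}\tau^{-2}\}\big\rfloor\ge1,\qquad\Delta=\frac{\sigma_0}{4\sqrt N},\qquad k=\min\Big\{\Big\lfloor\frac m2\Big\rfloor,\Big\lfloor\frac{\rho^2}{\Delta^2}\Big\rfloor\Big\}.$$
Then $nN\asymp T_\tau$, and the third term has order $nN\min\{\rho,\Delta\sqrt m\}$. If $k<64$, then $m<128$ or $\rho<8\Delta$. The term is then $O(nN\min\{\rho,\Delta\})$, which the first term covers. So assume $k\ge64$.

Take a maximal subset of $\{0,1\}^k$ with pairwise Hamming distances at least $k/4$. The open balls of radius $k/4$ around its words cover the cube. By Hoeffding's inequality, each ball has uniform measure at most $e^{-k/8}$. The set therefore contains $W\ge e^{k/8}/4$ disjoint pairs $(\mathbf y_i,\mathbf y_i')$.

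To a word $\mathbf y$, associate the mean $\boldsymbol\mu(\mathbf y)=\Delta(\mathbf y,\mathbf 1-\mathbf y,\mathbf 0)\in[0,1]^m$. Its norm is $\Delta\sqrt k\le\rho$. Let $\Lambda_{\mathbf y}$ be the likelihood ratio of $N-1$ rewards with this mean against mean zero. Writing $\mathbb E_0$ for expectation under mean zero,
$$\mathbb E_0\Lambda_{\mathbf y}^2=\exp\big((N-1)k\Delta^2/\sigma_0^2\big)\le e^{k/16}.$$

Use independent fair signs $\varepsilon_i$ to send one word of each pair to a set $\mathcal C_+$ and the other to $\mathcal C_-$. Let $\pi_\pm$ be uniform on $\boldsymbol\mu(\mathcal C_\pm)$. By Cauchy–Schwarz,
$$\mathbb E_\varepsilon\mathrm{TV}(P_+,P_-)=\frac1{2W}\,\mathbb E_\varepsilon\mathbb E_0\Big|\sum_i\varepsilon_i(\Lambda_{\mathbf y_i}-\Lambda_{\mathbf y_i'})\Big|\le\frac12\sqrt{\frac{2e^{k/16}}W}\le\sqrt2\,e^{-k/32}<\frac14 .$$
Fix signs for which the distance is at most $1/4$, and define
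$$\mathcal S(\boldsymbol r)=\min_{\mathbf y\in\mathcal C_-}\big\langle(\mathbf 1-\mathbf y,\mathbf y,\mathbf 0),\boldsymbol r\big\rangle/\sqrt k .$$
This is a minimum of linear forms with nonnegative unit weight vectors. It is therefore concave, monotone and $1$-Lipschitz.

The value $\mathcal S(\boldsymbol\mu(\mathbf y'))$ equals $\Delta/\sqrt k$ times the Hamming distance from $\mathbf y'$ to $\mathcal C_-$. It is $0$ on $\mathcal C_-$ and at least $\Delta\sqrt k/4$ on $\mathcal C_+$. Since $\mathcal S$ reads only $2k$ coordinates and $\tau\sigma_0\le0.04\Delta$,
$$|F-\mathcal S|\le\tau\sigma_0\sqrt{2k}\le\Delta\sqrt k/16 .$$
Lemma 4 thus applies with $g=\Delta\sqrt k/8\gtrsim\min\{\rho,\Delta\sqrt m\}$. This completes the proof of (5).

**Attainment.** Let $\mathbf H_0$ be the NTK matrix of the $2n$ distinct contexts. Its diagonal entries are $(L+1)/2$. By Definition 1, its off-diagonal entries share one value in $[0,L/2]$. So $\mathbf H_0\succeq\mathbf I/2$.

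Given $\mathbf c\in\mathbb R^{2T}$, form $\bar{\mathbf c}\in\mathbb R^{2n}$ by adding the coefficients of equal contexts. Then
$$\Big\|\sum_jc_j\boldsymbol h(\mathbf x_j)\Big\|^2\le2n\rho^2\|\bar{\mathbf c}\|^2\le4n\rho^2\,\bar{\mathbf c}^\top\mathbf H_0\bar{\mathbf c}=4n\rho^2\,\mathbf c^\top\mathbf H\mathbf c .$$
Assumption 2 therefore holds with $B^2=4n\rho^2$. Choose $\kappa=\sigma_0^2/B^2$ and $\delta=1/T$. The matrix $\mathbf H$ has rank $2n$ and trace $T(L+1)$, so $\Gamma\le1+2n\log(1+TL/\kappa)$.

Apply (4) with $(\nu,\sigma,\chi)=(\sigma_0,\sigma_0\sqrt m,0)$ for independent noise, and with Lemma 1(c) for shared noise. Together with $\mathcal R_T^\tau\le2\rho T$, this matches both lower bounds up to logarithmic factors. ∎

*Proof of Proposition 1.* Repeat the two mean vectors of Example 1 in $m/2$ blocks. Use the $1$-Lipschitz scalarization
$$\mathcal S(\boldsymbol r)=(m/2)^{-1/2}\sum_{i=1}^{m/2}\min\{r^{2i-1},r^{2i}\}.$$
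Let $\boldsymbol\xi=b\,\mathbf g$, where $b\sim\mathrm{Bernoulli}(q)$ and $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I/4)$ are independent. Every unit projection of $\boldsymbol\xi$ is $\frac12$-sub-Gaussian.

At $\tau=1$, the advantage of the second arm is $\sqrt{m/2}$ times a fixed affine function of $q$. By Example 1, this function is negative at $0$ and positive at $1$. Let $q_0\in(0,1)$ be its zero, and take $q=q_0\pm c'/\sqrt T$.

For a small absolute $c'$, Pinsker's inequality puts the two laws of the whole noise sequence within total variation distance $1/2$. The two instances have different optimal arms, and both have a gap of order $\sqrt{m/T}$. In each round, the probabilities of a wrong pull in the two instances sum to at least $1/2$. Summing over rounds proves the claim. ∎
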